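# A Short Convergence Proof for Wasserstein-Robust Steepest Descent

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the minimization of

$$f(\mathbf B)=\mathbb E_{\xi\sim\mathbb P}\,f(\mathbf B,\xi),\qquad \mathbf B\in\mathbb R^{m\times n}.$$

Throughout, $f$ is differentiable, $f\ge f^*>-\infty$, and the sample gradient $\nabla f(\mathbf B,\xi)$ is integrable with mean $\nabla f(\mathbf B)$. Gradients are measured in an arbitrary norm $\|\cdot\|$. Steps are measured in its dual $\|\cdot\|_*$ for the pairing $\langle\mathbf X,\mathbf Y\rangle=\operatorname{trace}(\mathbf X^\top\mathbf Y)$. We write $x_+=\max\{x,0\}$.

Hu [5] derived the following method from a distributionally robust subproblem. Its parameters are a constant $L_w>0$, batch sizes $N_t$ and radii $C_t\ge0$.

**Algorithm 1** Robust Steepest Descent

1. Start from any $\mathbf B_0$.
2. **for** $t=0,\dots,T-1$ **do**
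3. &emsp; Draw $\xi_{t,1},\dots,\xi_{t,N_t}$ i.i.d. from $\mathbb P$, independently of the past.
4. &emsp; $\overline{\mathbf G}_t\leftarrow\frac1{N_t}\sum_{i}\nabla f(\mathbf B_t,\xi_{t,i})$
5. &emsp; Select, measurably, $\mathbf M_t$ with $\|\mathbf M_t\|_*\le1$ and $\langle\mathbf M_t,\overline{\mathbf G}_t\rangle=\|\overline{\mathbf G}_t\|$.
6. &emsp; $r_t\leftarrow(\|\overline{\mathbf G}_t\|-C_t)_+/(2L_w)$
7. &emsp; $\mathbf B_{t+1}\leftarrow\mathbf B_t-r_t\mathbf M_t$
8. **end for**

For the nuclear norm, a thin SVD $\overline{\mathbf G}_t=U_t\Sigma_tV_t^\top$ gives $\mathbf M_t=U_tV_t^\top$, the direction of Muon without momentum [2]. The sign in line 7 is that of [5, Lemma 2]. In [5, Algorithm 3] the minus sign is printed twice.

The main result of [5] is its Theorem 8. It bounds the average of $\|\nabla f(\mathbf B_t)\|^2$ when the law of the gradient is Wasserstein Lipschitz and the radii bound the sampling errors with high probability. The proof there uses five lemmas, Kantorovich–Rubinstein duality, and conic duality over measures.

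This note proves that theorem, for every norm and with the same constants, from the mean value theorem and the triangle inequality. The point is to compare both the decrease and the gradient with the step length. Under the assumptions just described, whenever the sampling error is at most $C_t$,

$$f(\mathbf B_t)-f(\mathbf B_{t+1})\ge L_wr_t^2,\qquad \|\nabla f(\mathbf B_t)\|\le 2L_wr_t+2C_t .$$

Eliminating $r_t$ and summing finishes the argument. The full proof is in Appendix B. It uses no duality theorem for measures, no worst-case expectation, and no inequality for squared positive parts. Two separate results complete the picture: Theorem 1 identifies Algorithm 1 with Hu's robust step, and Theorem 3 gives admissible radii under Hu's light-tail assumption.

Comparing both quantities with the step length is a standard device; see Attouch, Bolte and Svaiter [1]. The closest earlier argument is due to Khanh, Mordukhovich and Tran [6]. They shrink an inexact gradient by its error radius in Euclidean space, and sum squared steps using a sufficient descent condition and the quadratic descent inequality. We follow that scheme, replacing these two ingredients by one slope estimate valid in any norm. Bounding the slope along a whole step goes back at least to Goldstein [4], and the mean value theorem also appears in [5, Lemma 1]. Sokolov, Tyurin and Richtárik [8] give high-probability bounds in arbitrary norms for the step without a threshold. The contribution here is the short derivation of Hu's bound from these familiar ideas.

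## 2 Formulation Using a Wasserstein Ball

**Definition 1** (Wasserstein Distance). For probability measures $\mathbb Q,\mathbb Q'$ on $\mathbb R^{m\times n}$ with finite first moments, $W_1(\mathbb Q,\mathbb Q')$ is the infimum of $\mathbb E\|\mathbf G-\mathbf G'\|$ over all couplings of $\mathbf G\sim\mathbb Q$ and $\mathbf G'\sim\mathbb Q'$.

Every coupling satisfies $\|\mathbb E\mathbf G-\mathbb E\mathbf G'\|\le\mathbb E\|\mathbf G-\mathbf G'\|$. Hence

$$\|\mathbb E_{\mathbb Q}\mathbf G-\mathbb E_{\mathbb Q'}\mathbf G\|\le W_1(\mathbb Q,\mathbb Q').\tag{1}$$

Let $\mathbb P_{t,N_t}$ be the empirical distribution of the gradients in batch $t$. Hu's update is $\mathbf B_{t+1}=\mathbf B_t+\mathbf d_t$, where $\mathbf d_t$ solves

$$\min_{\mathbf d\in\mathbb R^{m\times n}}\ \sup_{\mathbb Q:\ W_1(\mathbb P_{t,N_t},\mathbb Q)\le C_t+L_w\|\mathbf d\|_*}\mathbb E_{\mathbb Q}\langle\mathbf d,\mathbf G\rangle.\tag{P}$$

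**Theorem 1** (cf. [5, Theorems 6 and 7]). *For every $\mathbf d$ and every $\rho\ge0$,*

$$\max_{\mathbb Q:\ W_1(\mathbb P_{t,N_t},\mathbb Q)\le\rho}\mathbb E_{\mathbb Q}\langle\mathbf d,\mathbf G\rangle=\langle\mathbf d,\overline{\mathbf G}_t\rangle+\rho\|\mathbf d\|_*.\tag{2}$$

*The solutions of* (P) *are exactly the steps $-r_t\mathbf M_t$ allowed by Algorithm 1.*

Identity (2) is a special case of [7, Theorem 6.3]. Appendix A proves it directly.

**Remark 1.** The penalized problems of [5] also follow from (2). Let $\kappa>0$, $1<p<\infty$ and $1/p+1/q=1$. Subtracting $\rho^p/(\kappa p)$ from (2) and maximizing over $\rho\ge0$ gives

$$\sup_{\mathbb Q}\Big\{\mathbb E_{\mathbb Q}\langle\mathbf d,\mathbf G\rangle-\frac{W_1^p(\mathbb P_{t,N_t},\mathbb Q)}{\kappa p}\Big\}=\langle\mathbf d,\overline{\mathbf G}_t\rangle+\frac{\kappa^{q-1}}{q}\|\mathbf d\|_*^q.$$

For $p=2$ this is [5, Theorem 2]. For other $p$, the coefficient $\kappa/q$ in [5, Theorem 4] should read $\kappa^{q-1}/q$.

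## 3 Convergence under a Wasserstein Lipschitz Gradient

Let $\mathbb P_{\mathbf B}$ be the law of $\nabla f(\mathbf B,\xi)$.

**Assumption 1** (Wasserstein Lipschitz Gradient). *For all $\mathbf B,\mathbf B'$,*

$$W_1(\mathbb P_{\mathbf B},\mathbb P_{\mathbf B'})\le L_w\|\mathbf B-\mathbf B'\|_*.$$

As in [5], consider the events

$$E_t=\{\|\overline{\mathbf G}_t-\nabla f(\mathbf B_t)\|\le C_t\}.$$

**Theorem 2** ([5, Theorem 8]). *Let Assumption 1 hold and let $T\ge1$. Suppose that $\Pr(E_t^c)\le\delta_t$ for $0\le t<T$, where $\sum_{t=0}^{T-1}\delta_t\le\delta$. Then, with probability at least $1-\delta$, the iterates of Algorithm 1 satisfy*

$$\min_{0\le t<T}\|\nabla f(\mathbf B_t)\|^2\le\frac1T\sum_{t=0}^{T-1}\|\nabla f(\mathbf B_t)\|^2\le\frac{8L_w(f(\mathbf B_0)-f^*)}{T}+\frac8T\sum_{t=0}^{T-1}C_t^2.\tag{3}$$

**Remark 2.** The relation $\Pr(E_t^c)\le\delta_t$ between radii and confidence levels is implicit in [5]. The proof there uses the event $W_1(\mathbb P_{t,N_t},\mathbb P_{\mathbf B_t})\le C_t$, which is contained in $E_t$ by (1). Theorem 2 therefore covers every Wasserstein confidence radius. The events $E_t$ need not be independent.

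### 3.1 Explicit Radii under Light Tails

No formula for $C_t$ is given in [5]. The tail condition used there yields one.

**Assumption 2** (Light Tails). *There are $a>1$ and $A>0$ such that $\mathbb E_{\mathbf G\sim\mathbb P_{\mathbf B}}\exp(\|\mathbf G\|^a)\le A$ for all $\mathbf B$.*

**Theorem 3.** *Let Assumption 2 hold and let $0<\delta_t<1$. Then $\Pr(E_t^c)\le\delta_t$ for*

$$C_t=4\sqrt{\ell_t(A+\ell_t)},\qquad \ell_t=\frac{mn\log5+\log(1/\delta_t)}{N_t}.$$

The proof is the usual combination of a net and a Chernoff bound, as in [3, Chapters 2 and 4].

## A Proof of Theorem 1

By (1), the left side of (2) is at most the right side. For equality, choose $\mathbf H$ with $\|\mathbf H\|=1$ and $\langle\mathbf d,\mathbf H\rangle=\|\mathbf d\|_*$, and let $\mathbb Q$ be the translate of $\mathbb P_{t,N_t}$ by $\rho\mathbf H$.

With $s=\|\mathbf d\|_*$, the objective of (P) is therefore

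$$\langle\mathbf d,\overline{\mathbf G}_t\rangle+C_ts+L_ws^2\ \ge\ L_ws^2-(\|\overline{\mathbf G}_t\|-C_t)s.$$

Equality holds exactly when $\langle\mathbf d,\overline{\mathbf G}_t\rangle=-s\|\overline{\mathbf G}_t\|$, and this is attainable for every $s\ge0$. The right side has the unique minimizer $s=r_t$ on $[0,\infty)$. Hence the solutions are the matrices $-r_t\mathbf M_t$. □

## B Proof of Theorem 2

By the union bound, $E_0,\dots,E_{T-1}$ all occur with probability at least $1-\delta$. Work on this event and fix $t<T$.

The mean value theorem gives a point $\mathbf Z$ on the segment from $\mathbf B_t$ to $\mathbf B_{t+1}$ with

$$f(\mathbf B_t)-f(\mathbf B_{t+1})=r_t\langle\mathbf M_t,\nabla f(\mathbf Z)\rangle.$$

By (1) and Assumption 1, $\nabla f(\mathbf Z)$ is within $L_wr_t$ of $\nabla f(\mathbf B_t)$, which in turn is within $C_t$ of $\overline{\mathbf G}_t$. Thus

$$f(\mathbf B_t)-f(\mathbf B_{t+1})\ \ge\ r_t\big(\|\overline{\mathbf G}_t\|-C_t-L_wr_t\big)=L_wr_t^2,$$

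where the equality holds because either $r_t=0$ or $\|\overline{\mathbf G}_t\|-C_t=2L_wr_t$.

Also $\|\nabla f(\mathbf B_t)\|\le\|\overline{\mathbf G}_t\|+C_t\le2L_wr_t+2C_t$, so

$$\|\nabla f(\mathbf B_t)\|^2\ \le\ 8L_w^2r_t^2+8C_t^2\ \le\ 8L_w\big(f(\mathbf B_t)-f(\mathbf B_{t+1})\big)+8C_t^2.$$

Averaging over $t$ and using $f(\mathbf B_T)\ge f^*$ gives (3). □

## C Proof of Theorem 3

Condition on the past, so that the batch gradients are i.i.d. with law $\mathbb P_{\mathbf B_t}$, and drop the index $t$ from $N_t$, $\ell_t$ and $C_t$.

Let $\mathcal N$ be a maximal subset of the $\|\cdot\|_*$-unit ball with pairwise distances greater than $1/2$. The balls of radius $1/4$ around its points are disjoint and lie in the ball of radius $5/4$, so $|\mathcal N|\le5^{mn}$. By maximality, every point of the unit ball is within $1/2$ of $\mathcal N$. Hence, for every $\mathbf H$,

$$\|\mathbf H\|\le2\max_{\mathbf M\in\mathcal N}\langle\mathbf M,\mathbf H\rangle.\tag{4}$$

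Fix $\mathbf M\in\mathcal N$ and put $X=\langle\mathbf M,\mathbf G\rangle$ with $\mathbf G\sim\mathbb P_{\mathbf B_t}$, so that $|X|\le\|\mathbf G\|$. For $x\ge0$ we have $e^x-1-x\le\exp(x^a)$: the left side is below $1$ if $x\le1$, and $x\le x^a$ otherwise. For $0<\lambda\le1$, the exponential series then gives

$$\mathbb Ee^{\lambda X}\le1+\lambda\mathbb EX+\lambda^2\,\mathbb E\big(e^{|X|}-1-|X|\big)\le\exp(\lambda\mathbb EX+A\lambda^2).$$

By independence within the batch and Markov's inequality,

$$\Pr\Big(\langle\mathbf M,\overline{\mathbf G}_t-\nabla f(\mathbf B_t)\rangle>A\lambda+\frac{\ell}{\lambda}\Big)\le e^{-N\ell}=5^{-mn}\delta_t.$$

Take $\lambda=\sqrt{\ell/(A+\ell)}$, for which $A\lambda+\ell/\lambda\le2\sqrt{\ell(A+\ell)}=C/2$. A union bound over $\mathcal N$ and (4) show that $E_t$ fails with conditional probability at most $\delta_t$. Taking expectations completes the proof. □
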